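\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\one}{\mathds{1}}
\newcommand{\fin}{f_{\sf in}}
\newcommand{\fout}{f_{\sf out}}
\newcommand{\fmix}{f_{\sf mix}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spec}{spec}

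\title{Spectrum Assignment and Controllability of Open Markovian Quantum Systems with Fixed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-dimensional Markovian quantum systems whose noise is fixed and whose Hamiltonian can be chosen freely. We prove a spectrum assignment theorem: every probability vector with distinct positive entries is the spectrum of a globally attractive steady state, for some time-independent Hamiltonian, if and only if the noise is non-unital and its Lindblad terms are simultaneously triangularizable. This covers all noise given by a single non-normal Lindblad term. With fast time-dependent unitary control, the system is approximately controllable if and only if it is coolable and the Lindblad terms have a common invariant subspace in every dimension. These subspaces need not be nested. For arbitrary noise we determine the worst-case state transfer error under such control, up to a logarithm and factors polynomial in the dimension. The criterion for spectrum assignment can be tested in polynomial time, whereas deciding approximate controllability is NP-hard, already for two Lindblad terms with integer entries.
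\end{abstract}

\section{Introduction}

Preparing a quantum state generally requires changing the eigenvalues of a density matrix, and no Hamiltonian can do this without the help of noise. If the noise may be designed for the target, then any state can be made stationary, even with a single Lindblad term~\cite{BNT,TSW}. Usually, however, the noise comes with the device and only the Hamiltonian can be changed. One would then like to know which noise is \emph{universal}, in the sense that it allows all states to be prepared. For closed systems, controllability is decided by computing the dimension of a Lie algebra. For open systems such a computation gives only accessibility~\cite{Altafini}, and extending controllability analysis to them is a long-standing problem~\cite{Koch}.

We study this question for finite-dimensional systems with time-independent noise of \textsc{gks}--Lindblad form~\cite{GKS,Lindblad}, for two kinds of control. In the first, one switches on an arbitrary constant Hamiltonian and lets the system relax. Since a final unitary can adjust the eigenvectors, the task is to give the steady state a prescribed spectrum. We call this \emph{spectrum assignment}, by analogy with pole assignment for linear systems~\cite{Wonham}. In the second, one has fast time-dependent control over the whole unitary group. We characterize universal noise in both cases.

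We work with the control system induced on the eigenvalues of the state. It was studied by Rooney, Bloch and Rangan~\cite{RBR} and by Malvetti, vom Ende, Dirr and Schulte-Herbr\"uggen~\cite{MEDS}, whose paper is our starting point. They show that every spectrum can be held approximately in place by time-dependent control exactly when the Lindblad terms are simultaneously triangularizable. They then ask when every spectrum can be held in a single fixed eigenbasis~\cite[Sec.~3.3]{MEDS}. The first problem is convex. The second is a system of $n-1$ quartic equations on the unitary group, and for an individual spectrum the two can have different answers (Example~\ref{ex:pointwise}). We solve the second by a topological argument on the eigenbases of Jacobi matrices, which also yields global attractivity.

Earlier results on constant Hamiltonians and fixed noise treat pure states and subspaces~\cite{Kraus,TV,SW}, or give equations that test whether a given state can be made stationary~\cite{SGB,LRG}. They do not decide whether these equations have a solution with a prescribed spectrum. With time-dependent control, approximate controllability is known for amplitude damping and related models~\cite{BS,DES}, see also~\cite{CGJ}, and reachable sets of a qubit have been studied in detail~\cite{Malvetti,ALP}. The closest general result is~\cite[Props.~4.20 \& 4.21]{MEDS}. It gives a necessary condition and a stronger sufficient one, which differ in the treatment of subspaces on which the noise acts trivially. We show that the necessary condition is sufficient, and we prove a quantitative version that applies to all noise. Our hardness result concerns explicitly given matrices and unrestricted Hamiltonian control. It is thus of a different kind from the undecidability results for finite sets of control operations in~\cite{BP}.

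\section*{Outline and Main Results}

Section~\ref{sec:tools} fixes the notation and states the results we import. In Section~\ref{sec:static} we prove the spectrum assignment theorem (Thm.~\ref{thm:assign}). We also answer the question from~\cite{MEDS} mentioned above (Coro.~\ref{cor:strong}) and bound the assignable spectra of irreducible noise (Coro.~\ref{cor:irreducible}). Section~\ref{sec:control} treats fast time-dependent control. It contains two-sided bounds on the worst-case transfer error (Thm.~\ref{thm:defect}) and the controllability criterion (Thm.~\ref{thm:control}). In Section~\ref{sec:complexity} we show that the first criterion can be tested in polynomial time and that the second is NP-hard to test (Thm.~\ref{thm:complexity}).

\section{Tools and Methods}\label{sec:tools}

\subsection{Generators and Control Systems}

Let $2\le n<\infty$. We fix a Kossakowski--Lindblad generator $-L$ on $\C^{n\times n}$,
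\[
-L(\rho)=-\iu[H_0,\rho]+\sum_{k=1}^r\Big(V_k\rho V_k^*-\tfrac12(V_k^*V_k\rho+\rho V_k^*V_k)\Big),
\]
with Hermitian $H_0$ and Lindblad terms $V_k\in\C^{n\times n}$. It is \emph{unital} if $L(\one)=0$, that is, if $\sum_k[V_k,V_k^*]=0$. It is \emph{purely Hamiltonian} if all $V_k$ are multiples of $\one$. Fast unitary control refers to the system
\begin{equation}\label{eq:B}\tag{\sf B}
\dot\rho=-\Big(\iu\sum_{j=1}^m u_j(t)\ad_{H_j}+L\Big)(\rho)
\end{equation}
on density matrices. Here the real controls $u_j$ are locally integrable and otherwise unrestricted, and the Lie algebra generated by the $\iu H_j$ contains $\mathfrak{su}(n)$. We write $\mathsf{reach}(\rho_0)$ for the set of states reachable from $\rho_0$ in finite time. The system is \emph{approximately controllable} if this set is dense in the set of states for every $\rho_0$.

Spectra lie in the simplex $\Delta^{n-1}$ of probability vectors, and $\Delta^{n-1}_\downarrow$ denotes the non-increasing ones. We call $\lambda\in\Delta^{n-1}$ \emph{regular} if its entries are distinct, and \emph{positive} if none of them vanishes. For $U\in\U(n)$, the diagonal of $-U^*L(U\diag(\lambda)U^*)U$ is the vector $-L_U\lambda$ given by
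\begin{equation}\label{eq:LU}
(-L_U\lambda)_i=\sum_{j\ne i}\big(J_{ij}(U)\lambda_j-J_{ji}(U)\lambda_i\big),\qquad
J_{ij}(U)=\sum_{k=1}^r|(U^*V_kU)_{ij}|^2 .
\end{equation}
It belongs to $\R^n_0=\{x\in\R^n:\sum_ix_i=0\}$. Put $\mathfrak L=\{-L_U:U\in\U(n)\}$. As in~\cite{MEDS}, a point $\lambda$ is \emph{stabilizable} if $0\in\conv(\mathfrak L\lambda)$, and \emph{strongly stabilizable} if $0\in\mathfrak L\lambda$. A fixed point of a generator is \emph{attractive} if every state converges to it.

We use the following known results. Numbers in~\cite{MEDS} refer to the arXiv version.
\begin{enumerate}[(F1)]
\item If $\rho$ solves~\eqref{eq:B}, then its ordered spectrum $\lambda=\spec^\downarrow(\rho)$ is absolutely continuous and satisfies $\dot\lambda=-L_{U(t)}\lambda$ almost everywhere, for some measurable $U$~\cite[Thm.~2.4]{MEDS}.
\item Let $T>0$ and let $\lambda$ solve $\dot\lambda\in\conv(\mathfrak L)\lambda$ on $[0,T]$. Then~\eqref{eq:B} can be steered in time $T$ from any state with spectrum $\lambda(0)$ to within any prescribed distance of any state with spectrum $\lambda(T)$~\cite[Sec.~2.2 \& Prop.~4.1]{MEDS}.
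\item A pure state is approximately reachable from $\one/n$ if and only if the $V_k$ have a common eigenvector which is not a common eigenvector of the $V_k^*$~\cite[Thm.~4.7]{MEDS}. Such systems are called \emph{coolable}.
\item Suppose a generator has a positive definite fixed point, and only multiples of $\one$ commute with its Hamiltonian, its Lindblad terms and their adjoints. Then this fixed point is unique~\cite{Frigerio}, and hence attractive~\cite[Thm.~1]{SW}.
\end{enumerate}

\subsection{Subspaces and Flows}

A subspace $S\subseteq\C^n$ is \emph{lazy} if it is invariant under all $V_k$. It is \emph{reducing} if both $S$ and $S^\perp$ are lazy, that is, if the orthogonal projection onto $S$ commutes with all $V_k$. A \emph{flag} is a chain $F_1\subset\dots\subset F_{n-1}$ with $\dim F_d=d$. The $V_k$ are simultaneously triangularizable exactly when there is a flag of lazy subspaces. In that case, by the Jordan--H\"older theorem, every chain of proper non-zero lazy subspaces extends to such a flag.

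Let $P$ be the orthogonal projection onto a subspace $S$ of dimension $d\geq1$, let $P^\perp=\one-P$, and let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. We define
\[
\fout(S)=\sum_k\|P^\perp V_kP\|_2^2,\qquad
\fin(S)=\sum_k\|PV_kP^\perp\|_2^2,
\]
\[
\fmix(S)=\sum_k\Big\|PV_kP-\frac{\tr(PV_k)}{d}P\Big\|_2^2,\qquad f=\fout+\fin+\fmix .
\]
The first two are the outflow and inflow of~\cite[Def.~4.8]{MEDS}. The third measures the noise inside $S$. Thus $S$ is lazy if and only if $\fout(S)=0$, and reducing if and only if in addition $\fin(S)=0$.

Write $[n]=\{1,\dots,n\}$, and let $\C^I$ be the span of the standard basis vectors $e_i$ with $i\in I\subseteq[n]$. For $S=U\C^I$ we have $\fin(S)=\sum_{i\in I,j\notin I}J_{ij}(U)$ and $\fout(S)=\sum_{i\in I,j\notin I}J_{ji}(U)$. Summing~\eqref{eq:LU} over $I$ gives the balance equation
\begin{equation}\label{eq:balance}
\sum_{i\in I}(-L_U\lambda)_i=\sum_{i\in I,\;j\notin I}\big(J_{ij}(U)\lambda_j-J_{ji}(U)\lambda_i\big).
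\end{equation}

\section{Spectrum Assignment and Strong Stabilizability}\label{sec:static}

In this section the control is a constant Hamiltonian, which may be any Hermitian matrix.

\begin{definition}
A point $\lambda\in\Delta^{n-1}$ is \emph{assignable} if there is a Hermitian $H$ such that $-(\iu\ad_H+L)$ has an attractive fixed point with eigenvalues $\lambda_1,\dots,\lambda_n$.
\end{definition}

\begin{theorem}[Spectrum Assignment]\label{thm:assign}
For any generator $-L$ the following are equivalent:
\begin{enumerate}[(i)]
\item Every regular positive $\lambda\in\Delta^{n-1}$ is assignable.
\item The assignable points are dense in $\Delta^{n-1}$.
\item $-L$ is non-unital and the $V_k$ are simultaneously triangularizable.
\end{enumerate}
\end{theorem}

The main work is (iii) $\Rightarrow$ (i). Suppose that some of the eigenvectors of a state span a member of a lazy flag. By~\eqref{eq:balance}, the sum of the corresponding eigenvalues then has a non-negative derivative. We construct an $(n-1)$-parameter family of eigenbases which realizes all these configurations at infinity. On this family the vector $-L_U\lambda$ points outwards, so it must vanish somewhere.

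\subsection{A Family of Eigenbases}

Fix a flag. After a unitary change of basis we may assume that $F_d=\C^{[d]}$. Fix distinct real numbers $z_1,\dots,z_n$. For $x\in\R^n_0$, let $Q(x)$ be the real orthogonal matrix obtained by applying the Gram--Schmidt process to the columns of the invertible matrix $(e^{x_i}z_i^{\,j-1})_{i,j=1}^n$. Put $U(x)=Q(x)^{-1}$. Both depend continuously on $x$, and
\begin{equation}\label{eq:poly}
Q(x)F_d=\big\{(e^{x_i}p(z_i))_{i=1}^n:\ p\in\C[z],\ \deg p<d\big\}.
\end{equation}
Multiplication by $z$ raises the degree by one. Hence $U(x)\diag(z)U(x)^*$ maps $F_d$ into $F_{d+1}$, where $F_n=\C^n$, and being real symmetric it is tridiagonal. This is the classical parametrization of Jacobi matrices with a given spectrum~\cite{Moser}. The closure of this set of matrices is known to be homeomorphic to a permutohedron~\cite{Tomei,BFR}, which motivates our argument. We need only two elementary properties.

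\begin{lemma}\label{lem:frames}
Let $\emptyset\ne I\subsetneq[n]$.
\begin{enumerate}[(i)]
\item For no $x$ and no $1\le d\le n-1$ does the orthogonal projection onto $U(x)\C^I$ leave $F_d$ invariant.
\item If $\min_{i\in I}x^\nu_i-\max_{j\notin I}x^\nu_j\to\infty$ and $U(x^\nu)\to U$ as $\nu\to\infty$, then $U\C^I=F_{|I|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): By~\eqref{eq:poly}, $F_d\cap U(x)\C^I$ is isomorphic to the space of polynomials of degree less than $d$ which vanish at $z_j$ for all $j\notin I$. Its dimension is $\max\{0,d-n+|I|\}$. The same applies to the complement of $I$. If $F_d$ were invariant, it would be the direct sum of these two intersections, so that
\[
d=\max\{0,d-n+|I|\}+\max\{0,d-|I|\}.
\]
The right-hand side is one of $0$, $d-n+|I|$, $d-|I|$ and $2d-n$. Each of these is less than $d$.

(ii): Fix $i\in I$. Let $p$ be the polynomial of degree less than $|I|$ with $p(z_j)=\delta_{ij}$ for $j\in I$. The vectors $w^\nu=(e^{x^\nu_j-x^\nu_i}p(z_j))_{j=1}^n$ converge to $e_i$, and $U(x^\nu)w^\nu\in F_{|I|}$ by~\eqref{eq:poly}. Hence $Ue_i\in F_{|I|}$. The claim follows by comparing dimensions.
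\end{proof}

\begin{lemma}\label{lem:zero}
Let $v:\U(n)\to\R^n_0$ be continuous. Assume that
\begin{equation}\label{eq:outward}
\sum_{i\in I}v_i(U)>0\qquad\text{whenever }\ \emptyset\ne I\subsetneq[n]\ \text{ and }\ U\C^I=F_{|I|}.
\end{equation}
Then $v(U(x))=0$ for some $x\in\R^n_0$. If~\eqref{eq:outward} holds only with $\ge$ in place of $>$, then $v$ still has a zero in $\U(n)$.
\end{lemma}

\begin{proof}
Put $g(x)=v(U(x))$. We claim that $\langle x,g(x)\rangle>0$ whenever $\|x\|$ is large. Otherwise there are $x^\nu\in\R^n_0$ with $\|x^\nu\|\to\infty$ and $\langle x^\nu,g(x^\nu)\rangle\le0$. Along a subsequence, $x^\nu/\|x^\nu\|\to y$ and $U(x^\nu)\to U$. Then $\langle y,v(U)\rangle\le0$.

As a non-zero element of $\R^n_0$, the vector $y$ has $p\ge2$ distinct entries $s_1>\dots>s_p$. For $\ell<p$, the set $I_\ell=\{i:y_i\ge s_\ell\}$ satisfies the hypothesis of Lemma~\ref{lem:frames}~(ii). Hence $U\C^{I_\ell}=F_{|I_\ell|}$. Using $\sum_iv_i(U)=0$ and~\eqref{eq:outward}, we get
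\[
\langle y,v(U)\rangle=\sum_{\ell=1}^{p-1}(s_\ell-s_{\ell+1})\sum_{i\in I_\ell}v_i(U)>0 .
\]
This contradiction proves the claim.

Suppose that $g$ has no zero, and take $R$ large. By Brouwer's theorem, the map $x\mapsto-Rg(x)/\|g(x)\|$ has a fixed point in the closed ball of radius $R$ in $\R_0^n$. This point satisfies $\|x\|=R$ and $\langle x,g(x)\rangle<0$, contradicting the claim.

For the last statement, let $w(U)\in\R^n_0$ be the diagonal of $U^*\diag(n-1,-1,\dots,-1)U$. If $U\C^I=F_{|I|}$, then $\sum_{i\in I}w_i(U)=n-|I|>0$. So $v+\varepsilon w$ has a zero for every $\varepsilon>0$. Now let $\varepsilon\to0$ and use the compactness of $\U(n)$.
\end{proof}

\subsection{Attractive Fixed Points}

The next result applies to any noise, since the flag is not required to be lazy.

\begin{proposition}\label{prop:flag}
Let $\lambda\in\Delta^{n-1}_\downarrow$ be regular and positive. Assume there is a flag such that
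\begin{enumerate}[(a)]
\item $\lambda_n\fin(F_d)>\lambda_1\fout(F_d)$ for $d=1,\dots,n-1$, and
\item one of $F_1,\dots,F_{n-1}$ is invariant under every orthogonal projection that commutes with all $V_k$.
\end{enumerate}
Then $\lambda$ is assignable. The attractive fixed point can be chosen real and tridiagonal in any given orthonormal basis adapted to the flag.
\end{proposition}

\begin{proof}
Work in the given basis and take $z=\lambda$. If $U\C^I=F_d$, then~\eqref{eq:balance} and (a) give
\[
\sum_{i\in I}(-L_U\lambda)_i\ge\lambda_n\fin(F_d)-\lambda_1\fout(F_d)>0 .
\]
By Lemma~\ref{lem:zero} there is $U=U(x)$ with $L_U\lambda=0$. The state $\rho=U\diag(\lambda)U^*$ is real and tridiagonal, and $U^*L(\rho)U$ has zero diagonal. Define the usual compensating Hamiltonian~\cite{SGB,MEDS} by $(U^*H_cU)_{ii}=0$ and
\[
(U^*H_cU)_{ij}=-\iu\,\frac{(U^*L(\rho)U)_{ij}}{\lambda_i-\lambda_j}\qquad(i\ne j).
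\]
It is Hermitian and satisfies $\iu[H_c,\rho]+L(\rho)=0$. So $\rho$ is a fixed point for each of the control Hamiltonians $H=H_c+s\rho$ with $s\in\R$.

We show that $\rho$ is attractive for large $s$. If not, then by (F4) there are $s_\nu\to\infty$ and orthogonal projections $P_\nu\ne0,\one$ which commute with all $V_k$ and with $\rho+(H_0+H_c)/s_\nu$. A subsequence converges to an orthogonal projection $P\ne0,\one$ which commutes with all $V_k$ and with $\rho$. Since $\lambda$ is regular, $P$ projects onto $U(x)\C^I$ for some $\emptyset\ne I\subsetneq[n]$. By (b), $P$ leaves a member of the flag invariant. This contradicts Lemma~\ref{lem:frames}~(i).
\end{proof}

An arbitrary lazy flag need not satisfy (a) or (b), so we have to choose one that does.

\begin{lemma}\label{lem:goodflag}
Let $-L$ be non-unital with simultaneously triangularizable $V_k$. Then there is a flag of lazy subspaces which has no reducing member and satisfies condition (b) of Proposition~\ref{prop:flag}.
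\end{lemma}

\begin{proof}
Decompose $\C^n$ into an orthogonal sum of minimal non-zero reducing subspaces. If all of them were one-dimensional, the $V_k$ would be normal and $-L$ would be unital. So there is a minimal reducing subspace $M$ with $\dim M\ge2$. By triangularizability, $M$ contains a common eigenvector $\psi$, say $V_k\psi=\beta_k\psi$. Let
\[
E=\bigcap_{k=1}^r\ker(V_k-\beta_k\one).
\]
This subspace is lazy, and it is invariant under every matrix that commutes with all $V_k$. In particular $E=(E\cap M)\oplus(E\cap M^\perp)$. Moreover $E\cap M\ne M$, since otherwise every line in $M$ would be reducing.

Choose a lazy subspace $M'$ of codimension one in $M$ which contains $E\cap M$. Extend the lazy chain
\[
\C\psi\ \subseteq\ E\ \subseteq\ M'\oplus M^\perp
\]
to a lazy flag. It has $E$ as a member, so (b) holds. Every member satisfies $\psi\in F_d\cap M\subseteq M'$. If $F_d$ were reducing, then $F_d\cap M$ would be a proper non-zero reducing subspace of $M$, contradicting minimality.
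\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:assign}]
(iii) $\Rightarrow$ (i): The flag from Lemma~\ref{lem:goodflag} has $\fout(F_d)=0<\fin(F_d)$ for all $d$. So Proposition~\ref{prop:flag} applies to every regular positive $\lambda$, after reordering its entries.

(i) $\Rightarrow$ (ii) is clear.

(ii) $\Rightarrow$ (iii): If $-L$ is unital, then $\one/n$ is a fixed point for every $H$, and no other spectrum is assignable. So $-L$ is non-unital. Now let $\lambda\in\Delta_\downarrow^{n-1}$ be assignable, with fixed point $U\diag(\lambda)U^*$. Then $L_U\lambda=0$, and~\eqref{eq:balance} gives
\begin{equation}\label{eq:necessary}
\lambda_d\,\fout(U\C^{[d]})\le\lambda_{d+1}\,\fin(U\C^{[d]}),\qquad d=1,\dots,n-1 .
\end{equation}
By density there is a sequence of positive assignable points for which all ratios $\lambda_{d+1}/\lambda_d$ tend to zero. Let $U$ be a limit point of the corresponding unitaries. Since $\fin$ is bounded, the subspaces $U\C^{[d]}$ form a lazy flag.
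\end{proof}

\begin{remark}
Neither restriction on $\lambda$ in Theorem~\ref{thm:assign}~(i) can be dropped. For non-unital noise, $\one/n$ is never a fixed point. For the qutrit with $V_1=|1\rangle\langle3|$ and $V_2=|2\rangle\langle3|$, condition (iii) holds, but the only lazy plane is $\C^{\{1,2\}}$. By~\eqref{eq:necessary}, a fixed point of rank two must be supported on this plane. The noise vanishes there, so the total Hamiltonian commutes with the fixed point and has an eigenvector in the plane. This gives a second fixed point, so no spectrum of rank two is assignable.
\end{remark}

\subsection{Consequences}

\begin{corollary}
Every regular positive spectrum is assignable in each of the following cases:
\begin{enumerate}[(i)]
\item The noise consists of a single Lindblad term, and this term is not normal.
\item The system is a register of qubits, the noise consists of local amplitude damping and local $\sigma_z$-dephasing at arbitrary rates, and at least one damping rate is non-zero.
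\end{enumerate}
\end{corollary}

\begin{proof}
In case (i) use the Schur decomposition. In case (ii) all Lindblad terms are upper triangular in the computational basis. In both cases $\sum_k[V_k,V_k^*]\ne0$.
\end{proof}

Next we answer the question from~\cite[Sec.~3.3]{MEDS}. Here no restriction on $\lambda$ or on unitality is needed.

\begin{corollary}\label{cor:strong}
The following are equivalent:
\begin{enumerate}[(i)]
\item Every $\lambda\in\Delta^{n-1}$ is strongly stabilizable.
\item Every $\lambda\in\Delta^{n-1}$ is stabilizable.
\item The $V_k$ are simultaneously triangularizable.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) $\Rightarrow$ (ii) is trivial, and (ii) $\Leftrightarrow$ (iii) is~\cite[Thm.~3.8]{MEDS}. For (iii) $\Rightarrow$ (i), take any lazy flag. By~\eqref{eq:balance}, the last statement of Lemma~\ref{lem:zero} applies to $v(U)=-L_U\lambda$.
\end{proof}

For unital noise the two notions agree at each point~\cite[Lem.~5.5]{MEDS}. In general they do not, so Corollary~\ref{cor:strong} is a global statement.

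\begin{example}\label{ex:pointwise}
Let $n=3$, $\lambda=(0.51,\,0.30,\,0.19)$ and $w=(0.775,\,0.25,\,-0.025)$. Then $\lambda_i=0.2+0.4w_i$ and $\langle w,\lambda\rangle=0.4655$. On states define
\[
-L(\rho)=\diag(0.6,\ 0.2+y,\ 0.2-y)-\rho,\qquad y=0.3\,(\rho_{11}-0.4655).
\]
Since $|y|<0.2$, the first term is a measure-and-prepare channel. Hence $-L$ is a Kossakowski--Lindblad generator. For $\rho=U\diag(\lambda)U^*$ and $h_i=|U_{1i}|^2-w_i$ we have
\[
y=0.3\,\langle h,\lambda\rangle,\qquad (-L_U\lambda)_i=0.4\,h_i+y\,\big(|U_{2i}|^2-|U_{3i}|^2\big).
\]
If $L_U\lambda=0$, then $|h_i|\le2.5|y|$ and so $|y|\le0.75|y|$. This forces $h=0$, which is impossible because $w_3<0$. Thus $\lambda$ is not strongly stabilizable.

On the other hand, the identity and the transpositions $(12)$ and $(13)$ give the following values of $-L_U\lambda$:
\[
(0.09,-0.08665,-0.00335),\quad(-0.26035,0.3,-0.03965),\quad(-0.22735,-0.18265,0.41).
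\]
Their negatives are the columns of the generator of a Markov chain. A stationary distribution of this chain gives a vanishing convex combination. So $\lambda$ is stabilizable.
\end{example}

Proposition~\ref{prop:flag} also gives information about noise without lazy subspaces, such as thermal noise.

\begin{corollary}\label{cor:irreducible}
Assume the noise is irreducible, meaning that only $\{0\}$ and $\C^n$ are reducing. Let $R^\star\le\infty$ be the supremum over all flags of $\min_d\fin(F_d)/\fout(F_d)$. Then, for regular positive $\lambda\in\Delta^{n-1}_\downarrow$,
\[
\frac{\lambda_1}{\lambda_n}<R^\star\quad\Longrightarrow\quad\lambda\text{ is assignable}\quad\Longrightarrow\quad\min_d\frac{\lambda_d}{\lambda_{d+1}}\le R^\star .
\]
\end{corollary}

\begin{proof}
By irreducibility no ratio has the form $0/0$, and condition (b) of Proposition~\ref{prop:flag} holds for every flag. The first implication follows from that proposition and the second from~\eqref{eq:necessary}.
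\end{proof}

\section{Reachability and Controllability}\label{sec:control}

We now turn to the system~\eqref{eq:B}. A time-dependent control can use different subspaces at different times, so they no longer have to form a flag. We first measure how far an arbitrary system is from being controllable.

\subsection{The Worst-Case Transfer Error}

\begin{definition}
Let $-L$ not be purely Hamiltonian. With $\|\cdot\|_1$ the trace norm, the \emph{worst-case transfer error} is
\[
\delta=\sup_{\rho_0,\rho_1}\ \inf_{\rho\in\mathsf{reach}(\rho_0)}\|\rho-\rho_1\|_1 ,
\]
where $\rho_0,\rho_1$ range over all states. The \emph{leakage} is $\eta=\max_{1\le d\le n-1}\eta_d$, where
\[
\eta_d=\inf\Big\{\frac{\fout(S)}{f(S)}:\ \dim S=d,\ f(S)>0\Big\}.
\]
\end{definition}

If all subspaces of some dimension $1\le d\le n-1$ were lazy, then so would be all lines, and $-L$ would be purely Hamiltonian. Hence the real analytic function $\fout$ is positive on a dense subset of the Grassmannian. It follows that $\eta_d\in[0,1]$ is well defined, and that the infimum may be restricted to subspaces with $\fout(S)>0$.

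\begin{theorem}\label{thm:defect}
For every generator that is not purely Hamiltonian,
\[
\frac{\eta}{24\,n}\ \le\ \delta\ \le\ 2n(2+\log n)\,\eta\log\frac e\eta ,
\]
where the right-hand side is $0$ for $\eta=0$.
\end{theorem}

Let $\pi_d=(1/d,\dots,1/d,0,\dots,0)$ be the flat spectrum of rank $d$, so that $\Delta^{n-1}_\downarrow=\conv\{\pi_1,\dots,\pi_n\}$. The lower bound comes from a barrier around $\pi_d$, which makes the argument of~\cite[Lem.~4.4]{MEDS} quantitative.

\begin{lemma}\label{lem:barrier}
Every $\rho\in\mathsf{reach}(\one/n)$ satisfies $\|\spec^\downarrow(\rho)-\pi_d\|_1\ge\eta_d/(24d)$ for $1\le d\le n-1$.
\end{lemma}

\begin{proof}
We may assume $\eta_d>0$. Let $\lambda(t)$ and $U(t)$ be as in (F1), and put
\[
q=\sum_{i>d}\lambda_i,\qquad y=\sum_{i\le d}\Big|\lambda_i-\frac1d\Big|,\qquad W=q+\frac{\eta_d}{12}\,y,\qquad w=\frac{\eta_d}{24d}.
\]
Suppose that $W\le w$. Then $q\le w$ and $y\le\frac1{2d}$, so $\frac1{2d}\le\lambda_i\le\frac3{2d}$ for $i\le d$. Evaluate all flows at $S=U(t)\C^{[d]}$. We have $\fout\ge\eta_df$, and the sum of the $J_{ij}$ over distinct $i,j\le d$ is at most $\fmix$. Therefore~\eqref{eq:LU} and~\eqref{eq:balance} give, at almost every such time,
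\[
\dot q\ \ge\ \frac{\fout}{2d}-q\fin\ \ge\ \Big(\frac{\eta_d}{2d}-w\Big)f,\qquad
|\dot y|\ \le\ \frac3{2d}(2\fmix+\fout)+q\fin\ \le\ \frac3d f .
\]
Hence $\dot W\ge(\frac12-\frac1{24}-\frac14)\eta_df/d\ge0$ almost everywhere on $\{W\le w\}$. Since $W$ is absolutely continuous and $W(0)\ge(n-d)/n\ge\frac1{2d}>w$, it never drops below $w$. Finally, $\|\lambda-\pi_d\|_1=q+y\ge W$.
\end{proof}

For the upper bound we first cool the system and then raise the rank one step at a time, following the scheme of~\cite{DES} and~\cite[Prop.~4.21]{MEDS}. Averaging over the unitary stabilizer of a subspace gives dynamics that can be solved explicitly, even if the subspace is not lazy.

\begin{lemma}\label{lem:average}
Let $S$ be a subspace of dimension $1\le d\le n$. Put
\[
a=\frac{\fin(S)}{n-d},\qquad b=\frac{\fout(S)}d,\qquad c=\frac{d\,\fmix(S)}{d^2-1},
\]
with $a=0$ if $d=n$ and $c=0$ if $d=1$. There is $-M_S\in\conv(\mathfrak L)$ such that along $\dot\lambda=-M_S\lambda$ the quantities $q=\sum_{i>d}\lambda_i$ and $\xi=(\lambda_i-\frac{1-q}d)_{i\le d}$ satisfy
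\begin{equation}\label{eq:averaged}
\dot q=b(1-q)-aq,\qquad\dot\xi=-(b+c)\xi .
\end{equation}
\end{lemma}

\begin{proof}
Choose $U_0$ with $U_0\C^{[d]}=S$. Let $M_S$ be the Haar average of $L_{U_0K}$ over $K\in\U(d)\times\U(n-d)$. For $i\le d<j$, permutation symmetry shows that the averages of $J_{ij}$ and $J_{ji}$ are $a/d$ and $b/(n-d)$, respectively.

For a traceless $d\times d$ matrix $A$, the mean of $|\langle u|A|u\rangle|^2$ over unit vectors $u$ is $\|A\|_2^2/(d(d+1))$. So in a random orthonormal basis each off-diagonal entry of $A$ has mean square modulus $\|A\|_2^2/(d^2-1)$. The average of $J_{ij}$ for distinct $i,j\le d$ is therefore $c/d$. Now~\eqref{eq:LU} gives $\dot\lambda_i=-c\,\xi_i+aq/d-b\lambda_i$ for $i\le d$, which implies~\eqref{eq:averaged}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defect}]
The lower bound follows from Lemma~\ref{lem:barrier} and the inequality $\|\spec^\downarrow(\rho)-\spec^\downarrow(\sigma)\|_1\le\|\rho-\sigma\|_1$, see~\cite[Sec.~III.4]{Bhatia}.

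The upper bound is trivial if $\eta=1$. Otherwise fix $\theta\in(\eta,1)$. For $d<n$ choose a subspace $S_d$ of dimension $d$ with $0<\fout(S_d)<\theta f(S_d)$, and let $S_n=\C^n$. The rates belonging to $S_d$ satisfy $b+c>0$ and $a+b+c\ge f(S_d)/n$. Thus
\begin{equation}\label{eq:ratio}
\frac b{a+b+c}<\frac nd\,\theta .
\end{equation}
Let $\mu^{(n)}\in\Delta^{n-1}_\downarrow$ be the target spectrum. For $d=n,\dots,2$ choose $\alpha_d\in[0,1]$ and $\mu^{(d-1)}\in\conv\{\pi_1,\dots,\pi_{d-1}\}$ such that
\[
\mu^{(d)}=\pi_d+\alpha_d\big(\mu^{(d-1)}-\pi_d\big).
\]
Then $\mu^{(1)}=e_1$. We apply the flows of $-M_{S_1},\dots,-M_{S_n}$ in turn.

In the first step $q$ tends to $b/(a+b)<n\theta$. So every initial spectrum is brought within $\ell^1$-distance $2n\theta$ of $\mu^{(1)}$.

In step $d\ge2$, put $\alpha=\max\{\alpha_d,\theta\}$ and follow the flow for the time $t=\log(1/\alpha)/(b+c)$. Consider the solution starting at $\mu^{(d-1)}$, where $q=0$. By~\eqref{eq:averaged}, $\xi$ is multiplied by $\alpha$. The final value of $q$ satisfies $(a+b)q\le b$. It also satisfies $q\le bt$, so that $(b+c)q\le b\log(1/\theta)$. Adding these inequalities and using~\eqref{eq:ratio}, we obtain
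\[
q\le\frac{b}{a+b+c}\log\frac e\theta\le\frac nd\,\theta\log\frac e\theta .
\]
The final point has distance $2q$ from $\pi_d+\alpha(\mu^{(d-1)}-\pi_d)$, and hence distance at most $2q+2\theta$ from $\mu^{(d)}$.

All these flows consist of stochastic matrices, which do not increase $\ell^1$-distances. So the total error is at most the sum of the errors of the steps, and this is at most
\[
\sum_{d=1}^n\Big(\frac{2n}d\,\theta\log\frac e\theta+2\theta\Big)\le2n(2+\log n)\,\theta\log\frac e\theta .
\]
By (F2) this bounds $\delta$. Now let $\theta\to\eta$.
\end{proof}

\subsection{Controllable Systems}

\begin{theorem}\label{thm:control}
For the system~\eqref{eq:B} the following are equivalent:
\begin{enumerate}[(i)]
\item The system is approximately controllable.
\item There is a lazy subspace of each dimension $1,\dots,n-1$, and some lazy line is not reducing.
\item There is a constant $C$, depending on $L$, such that for all $0<\varepsilon\le\frac12$ every state can be steered to within distance $\varepsilon$ of every other state in time at most $C\log(1/\varepsilon)$.
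\item Every positive definite state can be reached exactly, in finite time, from every state.
\end{enumerate}
\end{theorem}

\begin{proof}
All four statements fail if $-L$ is purely Hamiltonian, so assume that it is not. The implications (iii) $\Rightarrow$ (i) and (iv) $\Rightarrow$ (i) are clear.

(i) $\Rightarrow$ (ii): Theorem~\ref{thm:defect} gives $\eta=0$. Since $f$ is bounded and the Grassmannians are compact, $\fout$ has a zero in each dimension. A lazy line that is not reducing exists by (F3).

(ii) $\Rightarrow$ (iii): We first find, for each $d<n$, a lazy subspace $S_d$ of dimension $d$ with $f(S_d)>0$. Let $\C\psi$ be lazy and not reducing. If $f(S)=0$, then $S$ is reducing and each $V_k$ is scalar on $S$. All subspaces of $S$ are then reducing, and so $\psi\notin S$. Now take a lazy $S$ of dimension $d$. If $f(S)>0$, put $S_d=S$. Otherwise let $S_d$ be the sum of $\C\psi$ and a $(d-1)$-dimensional subspace of $S$. This subspace is lazy and contains $\psi$, so $f(S_d)>0$.

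Repeat the construction from the proof of Theorem~\ref{thm:defect} with these subspaces, $S_n=\C^n$ and $\theta=\varepsilon/(5n)$. Now $b=0$ and $a+c>0$ in every step. The first step achieves $q\le\theta$ in time $\log(1/\theta)/a$. A later step with $c>0$ is carried out as before. It keeps $q=0$ and takes time at most $\log(1/\theta)/c$.

A step $d\geq2$ with $c=0$ is replaced by two stages. Let $c_n>0$ be the rate $c$ belonging to $\C^n$. First follow $-M_{\C^n}$ for the time $\log(1/\alpha)/c_n$. This multiplies all differences $\lambda_i-\lambda_j$, and hence $\xi$, by $\alpha$. Then follow $-M_{S_d}$ for the time $\log(1/\theta)/a$. By~\eqref{eq:averaged} this leaves $\xi$ unchanged and achieves $q\le\theta$.

Each step has error at most $4\theta$ and duration $O(\log(1/\theta))$, uniformly in the initial and target states. So (iii) follows from (F2).

(i) $\Rightarrow$ (iv): We verify the Lie algebra rank condition at every state; see~\cite{KDH} for a general study of accessibility. Let $\mathfrak g$ be the Lie algebra generated by $L$ and the $\iu\ad_{H_j}$, acting on Hermitian matrices. It contains $\ad_{\mathfrak{su}(n)}$, so it is invariant under conjugation by all $\Ad_U$. It therefore contains the Haar average of $\Ad_U^{-1}\circ L\circ\Ad_U$. By Schur's lemma and Lemma~\ref{lem:average}, this average is $c_n\Pi$, where $\Pi(X)=X-\tr(X)\one/n$. Hence $\mathfrak g$ contains
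\[
[\Pi,L]:\ X\mapsto\tr(X)\,L(\one)/n .
\]
By (i) we have $L(\one)\ne0$, since otherwise the system could not leave $\one/n$. The unitary conjugates of $L(\one)$ therefore span the traceless Hermitian matrices. So, on the Hermitian matrices of unit trace, $\mathfrak g$ induces all constant vector fields.

Krener's theorem~\cite[Thm.~8.1]{AS} states that under the rank condition every reachable set has non-empty interior. Apply it to the time-reversed system on the manifold of positive definite states. It shows that each positive definite $\rho_1$ can be reached exactly from all states in some non-empty open set. By (i), this set can be entered from every state.
\end{proof}

By (F1), the smallest eigenvalue satisfies $\dot\lambda_n\ge-\lambda_n\sum_k\|V_k\|_2^2$. Hence the order $\log(1/\varepsilon)$ in (iii) is optimal, and (iv) cannot be extended to singular targets.

\begin{example}\label{ex:separate}
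Time-dependent control is strictly more powerful than a constant Hamiltonian followed by a unitary. On a qutrit take $V_1=|1\rangle\langle2|$ and $V_2=|2\rangle\langle1|-|2\rangle\langle3|$. The plane $\C^{\{1,2\}}$ is lazy. The line spanned by $e_1+e_3$ is lazy and not reducing. So the system is approximately controllable. However, $V_1$ and $V_2$ are nilpotent while $\tr(V_1V_2)=1$, so they are not simultaneously triangularizable. By Theorem~\ref{thm:assign}, a non-empty open set of spectra is not assignable.
\end{example}

\section{Computational Complexity}\label{sec:complexity}

Theorems~\ref{thm:assign} and~\ref{thm:control} both require a lazy subspace in every dimension, but only the first requires them to be nested. This changes the cost of testing the criteria.

\begin{theorem}\label{thm:complexity}
Let the Lindblad terms be given as matrices with entries in $\mathbb Q+\iu\mathbb Q$.
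\begin{enumerate}[(i)]
\item Whether all regular positive spectra are assignable can be decided in polynomial time.
\item Deciding whether~\eqref{eq:B} is approximately controllable is NP-hard. It is even NP-hard to distinguish $\delta=0$ from $\delta\ge n^{-6}/1200$ for two Lindblad terms with entries in $\{0,1,\dots,n\}$.
\end{enumerate}
\end{theorem}

Call a set of nodes in a directed graph \emph{closed} if no arc leaves it. The first half of the following construction is the standard reduction from \textsc{Clique} to the partially ordered knapsack problem, cf.~\cite{JN}.

\begin{lemma}\label{lem:graph}
Let $G$ be a graph with $p$ vertices and $\ell$ edges, and let $2\le\kappa\le p$ with $\binom\kappa2\le\ell$. One can construct in polynomial time a directed graph $D$ with an even number $n$ of nodes such that:
\begin{enumerate}[(i)]
\item $D$ has closed sets of every size from $0$ to $n$, except possibly $n/2$.
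\item $D$ has a closed set of size $n/2$ if and only if $G$ has a clique of size $\kappa$.
\item Some node of $D$ has an incoming arc and no outgoing arc.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_1$ contain a directed cycle of length $\ell+1$ for each vertex of $G$. For each edge of $G$, add one node with an arc into the cycle of each of its two endpoints. Then $D_1$ has $N=p(\ell+1)+\ell$ nodes. A closed set consists of some whole cycles and at most $\ell$ edge nodes whose endpoints are among these cycles. By division with remainder, $D_1$ has a closed set of size $t=\kappa(\ell+1)+\binom\kappa2\le N$ if and only if $G$ has a clique of size $\kappa$.

Let $X=\{N,\dots,2N\}\setminus\{2N-t\}$. Let $D_2$ have the nodes $1,\dots,3N$, with arcs $i+1\to i$ for all $i<3N$ and arcs $i\to i+1$ for $i\in X$. Its closed sets are the initial segments whose length is not in $X$. Let $D$ be the disjoint union of $D_1$ and $D_2$, so that $n=4N$.

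Closed subsets of $D_2$ realize all sizes in $[0,N-1]$ and $[2N+1,3N]$. Adding all of $D_1$ realizes those in $[N,2N-1]$ and $[3N+1,4N]$. This proves (i). A closed set of size $2N$ has between $N$ and $2N$ nodes in $D_2$. It must therefore have exactly $2N-t$ nodes in $D_2$ and $t$ nodes in $D_1$, which gives (ii). The first node of $D_2$ satisfies (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
(i): We test condition (iii) of Theorem~\ref{thm:assign}. Unitality is checked directly. Let $\mathcal V$ be the algebra generated by $\one$ and the $V_k$. Repeated multiplication and Gaussian elimination produce, in polynomial time, a basis of $\mathcal V$ consisting of words of length at most $n^2$. The $V_k$ are simultaneously triangularizable if and only if $\tr([V_j,V_k]B)=0$ for all $j,k$ and all $B$ in this basis. Necessity is clear. Conversely, the condition implies that all positive powers of $[V_j,V_k]B$ are traceless for every $B\in\mathcal V$. These matrices are then nilpotent, which is McCoy's criterion for triangularizability~\cite{McCoy}.

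(ii): We reduce from \textsc{Clique}; instances violating the assumptions of Lemma~\ref{lem:graph} are trivial. Label the nodes of $D$ by $1,\dots,n$ and put
\[
V_1=\diag(1,2,\dots,n),\qquad V_2=\sum_{j\to i}|i\rangle\langle j| .
\]
The lazy subspaces are exactly the $\C^I$ with $I$ closed. The node in Lemma~\ref{lem:graph}~(iii) gives a lazy line that is not reducing. So if $G$ has a clique of size $\kappa$, then $\delta=0$ by Theorem~\ref{thm:control}.

Suppose that $G$ has no such clique. Let $P$ be the orthogonal projection onto a subspace $S$ of dimension $n/2$, and put $\varphi=\fout(S)$. Since $P^2=P$ and $V_1$ is Hermitian,
\[
\sum_iP_{ii}(1-P_{ii})=\sum_{i\ne j}|P_{ij}|^2\le\|[V_1,P]\|_2^2\le2\varphi .
\]
Let $P'$ be the diagonal projection obtained by rounding each $P_{ii}$ to a nearest integer. As $\min\{s,1-s\}^2\le s(1-s)$ on $[0,1]$, we get $\|P-P'\|_2\le2\sqrt\varphi$. If $\varphi<1/4$, then $P'$ also has rank $n/2$. The corresponding set of nodes is not closed, and $V_2$ has operator norm at most $n$. Therefore
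\[
1\le\|(\one-P')V_2P'\|_2\le\|P^\perp V_2P\|_2+2n\|P-P'\|_2\le5n\sqrt\varphi .
\]
In either case $\varphi\ge1/(25n^2)$. Since $f(S)\le\|V_1\|_2^2+\|V_2\|_2^2\le2n^3$, we obtain $\eta\ge1/(50n^5)$. Theorem~\ref{thm:defect} now gives $\delta\ge n^{-6}/1200$.
\end{proof}

\section{Conclusions}

For finite-dimensional Markovian systems with fixed noise we have obtained the following results, which are compared in Table~\ref{tab:summary}.
\begin{enumerate}[(1)]
\item \emph{Spectrum assignment:} Constant Hamiltonians produce attractive steady states with every regular positive spectrum exactly when the noise is non-unital and triangularizable (Theorem~\ref{thm:assign}).
\item \emph{Reachability:} Under fast unitary control, the leakage determines the worst-case transfer error up to a logarithm and factors polynomial in $n$ (Theorem~\ref{thm:defect}).
\item \emph{Controllability:} Under fast unitary control, approximate controllability amounts to coolability together with a lazy subspace in every dimension. It implies exact reachability of all positive definite states (Theorem~\ref{thm:control}).
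\item \emph{Complexity:} Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time test for approximate controllability, in contrast to the Lie algebra rank test for closed systems (Theorem~\ref{thm:complexity}).
\end{enumerate}
The proof of Theorem~\ref{thm:assign} reduces the search for a Hamiltonian to $n-1$ real equations in $n-1$ unknowns. It gives neither an efficient algorithm for solving them nor a bound on the resulting relaxation rate.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Criteria for universal noise. In the first two rows the eigenbasis is constant, and in the third the control is time-dependent.}\label{tab:summary}
\medskip
\begin{tabular}{lll}
\hline
Property & Algebraic condition & Reference\\
\hline
all spectra strongly stabilizable & lazy flag & Coro.~\ref{cor:strong}\\
all regular positive spectra assignable & lazy flag, non-unital & Thm.~\ref{thm:assign}\\
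approximately controllable & lazy subspaces of all dimensions, coolable & Thm.~\ref{thm:control}\\
\hline
\end{tabular}
\end{table}

\end{document}
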